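# How Many Messages Does a Subspace Anomaly Alarm Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The PCA method for network anomaly detection raises an alarm when the squared distance from a vector of $n$ link measurements to a $k$-dimensional subspace exceeds a threshold $Q$. Huang et al. reduce its communication with local filters and observe a coordinator load linear in $n$. We ask how many messages the alarm itself requires. We measure a stream by its *activity* $V$, the least number such that filters with any common slack $\delta\le\sqrt Q$ send at most $V/\delta^2$ messages.

Suppose the coordinator knows the subspace, and allow relative tolerance $\varepsilon$ and a constant failure probability per time step. For every stream chosen independently of the protocol's coins, drawing the slacks at random gives an expected cost, after set-up, of
$$O\Big(\frac VQ\Big(\frac1{\varepsilon^2}+\frac{\sqrt k}{\varepsilon}\Big)\log n\,\log\frac{2k}\varepsilon\Big).$$
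This is optimal up to $O(\log^{3/2}(2k/\varepsilon))$, even among interactive protocols, when $\varepsilon\le1/16$, $V\ge6Q$, $n\ge Ck^2/\varepsilon^4$, and the subspace may change $O(\log n)$ times. The deterministic cost is $\Theta(nV/(\varepsilon^2Q))$ in the same range. Under an eigengap condition, we also estimate the detector's statistics with only $\log^2 n$ dependence on $n$ when the subspace is recomputed over a sliding window.

## I. INTRODUCTION

A large network is watched by many monitors, each of which sees one time series. Some faults are invisible in every single series and appear only as a broken correlation among them. The subspace method of Lakhina et al. [2] finds such faults by projecting the current measurements away from the leading principal components and testing the energy that remains.

Collecting every measurement is expensive. In the scheme of Huang et al. [1], a monitor reports only when its value has drifted by more than a *slack*. The slacks are chosen to keep the coordinator's copy of the data matrix accurate enough for PCA.

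This leaves two issues. First, the analysis assumes that the filtering errors are independent and centered. But these errors are deterministic functions of the data, and correlated links can all lag in the same direction. Second, the measured load on the coordinator still grows linearly with the number of monitors.

The coordinator, however, needs only one bit per time step. We therefore ask: *what does that bit cost, and is the cost governed by the number of monitors or by the number of principal components?*

**Our Contributions.** We keep the filter of [1], and change how its slack is chosen and how its output is used. Each monitor draws its slacks once, from a distribution spread over many scales.

- For a subspace known to the coordinator, this costs about $(\varepsilon^{-2}+\sqrt k/\varepsilon)\log n$ messages per unit of $V/Q$ (Theorem 1). It needs no feedback and no traffic model, and the monitors never learn the subspace.
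- In the range stated in the abstract, this is optimal up to logarithms of $k/\varepsilon$, and the factor $\log n$ is necessary (Theorem 3).
- Deterministic protocols need a factor $n$ in the worst case (Theorem 4). This covers every deterministic rule for allocating and adapting slacks.
- For sliding-window PCA with an eigengap, we estimate the test statistic and the inputs to its threshold with a factor $\log^2n$ (Theorem 2).

**Prior Work.** The closest work is [1], which gives no communication bound for arbitrary streams and no lower bound. Tracking the second frequency moment over $n$ sites costs $\tilde\Theta(n/\varepsilon^2)$ for insertion-only streams [4], [5]. Results for non-monotone streams concern mainly counts and item frequencies [6], [7]. Like [7], we charge cost to a measure of variation. Sampling of sites has been used in geometric monitoring [8], and sketches for PCA anomaly scores are analyzed in [9]. We know of no earlier nearly matching bounds for the subspace alarm.

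Several of our tools are borrowed. Assigning random accuracies to the terms of a sum is the precision sampling of Andoni et al. [10]. Our randomized telescoping sum is that of Rhee and Glynn [11], a form of multilevel Monte Carlo. Related multiscale estimators for insertion-only monitoring appear in [5], [12]. Square-root dependence on dimension is known for one-shot estimation of unexplained variance [13] and for Forrelation [14], [15]. One case of our Lemma 3 adapts the Gaussian distinguishing argument of [14].

The new difficulty is that the streams rise and fall, and their normal component may be arbitrarily larger than the residual. That component must be cancelled although no monitor knows its share of it.

## II. PROBLEM DESCRIPTION AND BACKGROUND

At times $t=0,\dots,T$, monitor $i\in\{1,\dots,n\}$ observes a real number $y_i(t)$. The stream is arbitrary, but is fixed independently of the protocol's coins. One set-up message per monitor, which includes $y_i(0)$, is not counted.

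Throughout, $n\ge2$, $k\ge1$, $0<\varepsilon\le1$ and $0<\mu\le1/10$. The letters $c,C$ denote positive absolute constants. Unmarked norms are Euclidean or spectral.

**The Subspace Method.** Let $\Pi(t)$ be the orthogonal projection onto the normal subspace, of rank at most $k$. The squared prediction error (SPE) is
$$S(t)=\|(I-\Pi(t))\,y(t)\|^2,$$
and the centralized detector fires when $S(t)>Q$. Except in Section IV-C, the coordinator is given $\Pi(t)$. It may vary with time but may not depend on the coins. A known mean can be subtracted by the coordinator, so we take the mean to be zero.

**Filters and Activity.** A filter with slack $\delta$ holds a value $R_i^\delta$, initially $y_i(0)$. Whenever $|y_i(t)-R_i^\delta|>\delta$, it sets $R_i^\delta:=y_i(t)$ and reports it. Let $N(\delta)$ be the total number of reports if all monitors use slack $\delta$. The activity of the stream is
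$$V=\sup_{0<\delta\le\sqrt Q}\delta^2N(\delta).$$

For example, let each $y_i$ be a square-integrable martingale, with any dependence across monitors. Its increments between reports are orthogonal and exceed $\delta$ in size, so
$$\delta^2\,\mathbb EN(\delta)\le\mathbb E\|y(T)-y(0)\|^2.$$
Our upper bounds are linear in the counts $N(\delta)$, so they hold with this quantity in place of $V$. If the per-link step variance is bounded and $Q$ is proportional to $n$, this replaces $V/Q$ by $O(T)$.

**Our Detection Problem.** A protocol is an *$(\varepsilon,\mu)$-trigger* if, for every stream and every $t$, it fires

- with probability at most $\mu$ when $S(t)\le Q$, and
- with probability at least $1-\mu$ when $S(t)\ge(1+\varepsilon)Q$.

The first condition implies the goal of [1]: the false alarm probability exceeds the centralized one by at most $\mu$. The second also controls missed detections.

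## III. OUR APPROACH

Fix a base slack $\tau\le\sqrt Q$, and let $J=\lceil\log_4n\rceil$.

**The Local Monitor Protocol.** Every monitor runs the filter with slack $\tau$. It also takes part in several independent *layers*.

A layer has a scale $\sigma\ge\tau$ and accuracies $\delta_j=2^{-j}\sigma$ for $0\le j\le J$. At set-up, monitor $i$ independently draws and announces a level $L_i\in\{0,\dots,J\}$ with
$$\Pr[L_i\ge j]=4^{-j}.$$
Its $j$-th filter has slack $\min(\delta_j,\tau)$, and it runs this filter if $j\le L_i$. The output that a filter would produce is determined by the stream, whether or not it is run.

Beyond the shared base filter, the expected cost of a layer is
$$\sum_{j:\,\delta_j<\tau}4^{-j}N(\delta_j)\le JV/\sigma^2.\tag1$$

**The Coordinator Protocol.** The coordinator uses a layer to estimate functions of *local features*. A local feature with constant $\beta$ is a vector $r_i$ having approximations $x_{i,0},\dots,x_{i,J}$ with $\|x_{i,j}-r_i\|\le\beta\delta_j$, where $x_{i,j}$ is computable from the outputs of monitor $i$'s $j$-th filter. These vectors may depend on previously used layers, on which we condition. They may not depend on the present layer's levels.

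Drop the index $i$, and fix a relative accuracy $\eta\in[0,1/4]$. Let $z_j$ be the point nearest the origin in the ball of radius $\beta\delta_j$ about $x_j$. Let $j^*$ be the first $j$ with $\eta\|z_j\|\ge2\beta\delta_j$, or $J$ if there is none. Put $r'=z_{j^*}$, which does not depend on $L$. For a vector-valued function $f$, the coordinator can compute
$$\hat f=f(z_0)+\sum_{j=1}^{\min(L,j^*)}4^j\big(f(z_j)-f(z_{j-1})\big).\tag2$$
Shrinking toward the origin makes the coarse levels harmless, and stopping at $j^*$ discards the fine ones. As a result the variance can be bounded independently of $n$.

**Lemma 1.** *We have $\|r'\|\le\|r\|$, $\mathbb E\hat f=f(r')$, and*
$$\|r'-r\|\le\max\big(\eta\|r\|,\ 2\beta\sigma/\sqrt n\big).\tag3$$
*If $f$ is $H$-Lipschitz on the ball of radius $\|r\|$ about the origin, then, with $\log(1/0)=\infty$,*
$$\mathbb E\|\hat f-f(r')\|^2\le CH^2\beta^2\sigma^2\min\big(J,\log(1/\eta)\big).\tag4$$

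*Proof.* The ball defining $z_j$ contains $r$, and projection onto it is a contraction. Hence
$$\|z_j\|\le\|r\|,\qquad\|z_j-r\|\le\min(\|r\|,2\beta\delta_j).$$
This gives (3), because $\delta_J\le\sigma/\sqrt n$.

The weights $4^j\mathbf 1\{L\ge j\}$ have mean 1, so $\mathbb E\hat f=f(r')$. The covariance of the $j$-th and $l$-th weights is $4^{\min(j,l)}-1=3\sum_{0\le h<\min(j,l)}4^h$. Therefore
$$\mathbb E\|\hat f-f(r')\|^2=3\sum_{h<j^*}4^h\|f(z_{j^*})-f(z_h)\|^2\le12H^2\sum_{h<j^*}\min\big(4^h\|r\|^2,\,4\beta^2\sigma^2\big).$$
The last sum is at most $4\beta^2\sigma^2J$.

Now let $\eta>0$. The terms with $2\beta\delta_h\ge\|r\|$ form a geometric series with sum at most $\frac{16}3\beta^2\sigma^2$. Every other $h<j^*$ satisfies
$$2\beta\delta_h<\|r\|\le\|z_h\|+2\beta\delta_h<2\beta\delta_h(1+1/\eta).$$
There are at most $1+\log_2(1+1/\eta)$ such $h$, which proves (4). ∎

Estimates from different monitors are independent, because their levels are. We need no assumption about the filtering errors.

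## IV. ALGORITHM FOR ESTIMATING THE RESIDUAL

Fix a time $t$ and omit it from the notation. We use layers $\ell=0,\dots,J$ with scales $2^\ell\tau$. Layers $J,\dots,1$ locate the normal component $\Pi y$ roughly, and layer 0 then estimates $S$. Both steps are computations at the coordinator and cause no further messages.

### A. Step 1: From filtered data to the normal component

Start with $p_{J+1}=\Pi R^\tau$. For $\ell=J,\dots,1$, apply (2) in layer $\ell$ to each coordinate of $r=y-p_{\ell+1}$, with $\beta=1$, $\eta=1/4$ and $f(z)=z$. Call the resulting vector $\hat r$, and set
$$p_\ell=p_{\ell+1}+\Pi\hat r.$$

Let $e_\ell=\|\Pi y-p_\ell\|^2$. Each $p_\ell$ lies in the normal subspace, so $\|r\|^2=S+e_{\ell+1}$ and $e_\ell=\|\Pi(r-\hat r)\|^2$. By independence, Lemma 1 and $\operatorname{tr}\Pi\le k$,
$$\mathbb E[e_\ell\mid p_{\ell+1}]=\|\Pi(r-r')\|^2+\sum_i\Pi_{ii}\operatorname{Var}\hat r_i\le\frac{S+e_{\ell+1}}{16}+C_1k4^\ell\tau^2$$
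for an absolute constant $C_1\ge1$. Since $e_{J+1}\le n\tau^2\le4^J\tau^2$, downward induction gives
$$\mathbb Ee_\ell\le S/15+2C_1k4^\ell\tau^2.$$
In particular,
$$\mathbb E\|y-p_1\|^2\le2S+Ck\tau^2.\tag5$$
The size of the normal component does not appear in this bound.

### B. Step 2: From the normal component to the SPE

Using $\|y-p_1\|^2$ in place of $S$ would require $k\tau^2\lesssim\varepsilon Q$, at a cost linear in $k$. Instead we estimate the remaining normal energy and subtract it.

Let $r=y-p_1$, so that $S=\|(I-\Pi)r\|^2$. Take $\eta=a\varepsilon/\sqrt k$, where $a\le1/4$ is a small constant. In layer 0, let $\hat r_i$ and $\hat q_i$ be the estimates (2) for $f(z)=z$ and $f(z)=z^2$. With $v=C\tau^2\log(1/\eta)\ge\tau^2$, Lemma 1 gives, conditionally on $p_1$,
$$\operatorname{Var}\hat r_i\le v,\qquad\operatorname{Var}\hat q_i\le4vr_i^2.$$
Choose $\tau$ so that $v=a^2Q\min(\varepsilon^2,\varepsilon/\sqrt k)$, and define
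$$\hat S=\sum_i(1-\Pi_{ii})\,\hat q_i-\sum_{i\ne j}\Pi_{ij}\,\hat r_i\hat r_j.\tag6$$
The full protocol runs $O(\log(1/\mu))$ independent copies of all the layers. It fires if the median of their estimates exceeds $(1+\varepsilon/4)Q$.

**Theorem 1.** *Suppose the coordinator is given $\Pi(t)$. For a sufficiently small absolute constant $a$, this protocol is an $(\varepsilon,\mu)$-trigger. On a stream of activity $V$, its expected number of messages is*
$$O\Big(\frac VQ\Big(\frac1{\varepsilon^2}+\frac{\sqrt k}\varepsilon\Big)\log n\,\log\frac{2k}\varepsilon\,\log\frac1\mu\Big).$$
*Each message carries one measurement and a filter identifier, and the coordinator sends nothing.*

*Proof.* By (1), one copy costs at most $(1+\frac43J)V/\tau^2$. This gives the message bound.

For correctness, condition on $p_1$. The mean of $\hat S$ is then $S'=\|(I-\Pi)r'\|^2$. The first sum in (6) has variance at most $4v\|r\|^2$.

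Let $M$ be $\Pi$ with its diagonal set to zero. Then $\|M\|_F^2\le k$, and $\|M\|\le1$ because $M$ is a difference of two matrices between $0$ and $I$. Write $\hat r=r'+\xi$. The second sum in (6) differs from its mean by $2\xi^{\mathsf T}Mr'+\xi^{\mathsf T}M\xi$. The $\xi_i$ are independent and centered and $M_{ii}=0$. So these two terms are uncorrelated, and their total variance is at most $4v\|r\|^2+2kv^2$. Averaging over $p_1$ with (5) gives
$$\mathbb E(\hat S-S')^2\le C(vS+kv^2).$$

It remains to bound the bias. With $b=\|r'-r\|$ we have $|S'-S|\le2b\sqrt S+b^2$. By (3), (5) and $\eta^2k\le1$,
$$\mathbb Eb^2\le\eta^2\,\mathbb E\|r\|^2+4\tau^2\le2\eta^2S+Cv.$$
Combining these bounds, with constants independent of $a$,
$$\mathbb E|\hat S-S|\le C\big(\sqrt{vS}+\sqrt k\,v+\eta S\big)\le Ca\varepsilon\max(Q,S).$$

For small $a$, Markov's inequality gives $|\hat S-S|\le\frac\varepsilon4\max(Q,S)$ with probability at least $0.9$. The median meets this bound with probability at least $1-\mu$. On that event the decision is correct, since $(1-\varepsilon/4)(1+\varepsilon)>1+\varepsilon/4$. ∎

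### C. Recomputing the subspace over a sliding window

In [1], the subspace is recomputed at each step from the last $m$ measurements. The coordinator can evaluate this detector without estimating the principal components in $\mathbb R^n$. The reason is that the $m\times m$ Gram matrix of the window is a sum over monitors.

Let $X$ be the column-centered $m\times n$ window divided by $\sqrt m$, with columns $X_i$. In this subsection, $y$ is the current measurement vector minus the window mean. Let $A=X^{\mathsf T}X$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $\Pi$ project onto its top $k<\min(m,n)$ eigenvectors.

The usual threshold [3] is a function of $\phi_p=\sum_{j>k}\lambda_j^p$ for $p=1,2,3$. Here $Q$ is a fixed scale that sets the accuracy. Put
$$\Lambda=\operatorname{tr}A+\|y\|^2,\qquad\gamma=\lambda_k-\lambda_{k+1}.$$

**Theorem 2.** *For each $\kappa\ge1$ there is a protocol without feedback, of expected cost*
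$$O\Big(\frac VQ\cdot\frac{\kappa^2}{\varepsilon^2}\log^2n\,\log\frac1\mu\Big),$$
*with the following guarantee. At each time $t\ge m-1$ at which $0<\Lambda\le\kappa\gamma$, with probability at least $1-\mu$, it estimates $S$ within $\varepsilon\max(Q,S)$, and each of $\phi_1,\phi_2^{1/2},\phi_3^{1/3}$ within $\varepsilon\max(Q,\phi_1)$.*

The ratio $\Lambda/\gamma$ stays bounded if the total energy and the gap both grow in proportion to $n$.

*Proof.* Let $s=a\varepsilon\sqrt Q/\kappa$ for a small constant $a$, and let $\tau=s/\sqrt J$. Use two layers of scale $\tau$, with $\eta=0$. By (1), they cost $O(J^2V/s^2)$. It suffices to succeed with probability $0.9$, since we can then take medians.

For local features $r_i$, let $\Gamma=\sum_ir_ir_i^{\mathsf T}$. Let $\hat\Gamma$ be the sum of the estimates (2) with $f(z)=zz^{\mathsf T}$. Both $f$, in Frobenius norm, and its trace are $2\|r_i\|$-Lipschitz on the relevant ball. By (3), the bias of either sum is at most $\sum_i4\|r_i\|\beta\tau/\sqrt n\le4\beta\tau\sqrt{\operatorname{tr}\Gamma}$. So by (4) and Markov's inequality, with probability at least $0.99$,
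$$\|\hat\Gamma-\Gamma\|_F+|\operatorname{tr}\hat\Gamma-\operatorname{tr}\Gamma|\le C\beta s\sqrt{\operatorname{tr}\Gamma}.\tag7$$

*First layer.* Changing each entry of a monitor's window by at most $\delta$ changes $X_i$ by at most $\delta$ in norm, and $y_i$ by at most $2\delta$. Thus $(X_i,y_i)$ is a local feature with $\beta=3$. By (7) we obtain estimates $\hat G,\hat g,\hat\Lambda$ of $G=XX^{\mathsf T}$, $g=Xy$ and $\Lambda$, each with error at most $D=Cs\sqrt\Lambda$. For small $a$, we have $D\le\Lambda/4+\varepsilon Q/8$.

If $\hat\Lambda\le\varepsilon Q/2$, then $\Lambda\le\varepsilon Q$, and reporting zero for all four quantities is accurate enough. Otherwise $\Lambda\ge\varepsilon Q/4$, so $D/\gamma\le C\kappa s/\sqrt\Lambda\le1/4$.

Let $U,\hat U$ project onto the top $k$ eigenvectors of $G,\hat G$. By Weyl's inequality, corresponding eigenvalues differ by at most $D$. By the Davis–Kahan theorem [16], $\|\hat U-U\|\le D/(\gamma-D)\le2D/\gamma$.

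Let $G^+,\hat G^+$ be the inverses of $G,\hat G$ on these eigenspaces, extended by zero. Put $w=G^+g$ and $\hat w=\hat G^+\hat g$. With $y_a=(I-\Pi)y$, the singular value decomposition of $X$ gives
$$X^{\mathsf T}w=\Pi y,\qquad g=Gw+Xy_a,\qquad UXy_a=0,$$
$$\|w\|\le\|y\|/\sqrt{\lambda_k},\qquad\|Xy_a\|\le\sqrt{\lambda_k}\,\|y\|.$$
Consequently
$$\hat w-w=\hat G^+\big[(\hat g-g)-(\hat G-G)w+(\hat U-U)Xy_a\big]-(I-\hat U)(U-\hat U)w.$$
From $G\preceq\hat G+DI$ and $D\le\gamma/4$, we get $\|X^{\mathsf T}\hat G^+\|^2\le2/\lambda_k$ and $\|X^{\mathsf T}(I-\hat U)\|^2\le\lambda_{k+1}+2D\le\lambda_k$. Using $\gamma\le\lambda_k\le\Lambda$,
$$\|X^{\mathsf T}(\hat w-w)\|\le CD\Big(\frac1{\sqrt{\lambda_k}}+\frac{\|y\|}\gamma\Big)\le\frac{CD\sqrt\Lambda}\gamma\le C\kappa s.\tag8$$
Also $\|\hat w\|\le(\Lambda+D)/(\frac34\gamma)\le2\kappa$.

*Second layer.* The numbers $y_i-\hat w^{\mathsf T}X_i$ are local features with $\beta=4\kappa$. By (8), they form a vector within $C\kappa s$ of $y_a$. Hence (7) estimates $S$ with error at most $C\kappa s(\sqrt S+\kappa s)$.

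The vectors $(I-\hat U)X_i$ are local features with $\beta=1$. They are the columns of a matrix whose Frobenius distance from $E=(I-U)X$ is at most $2D\sqrt\Lambda/\gamma\le C\kappa s$. Since $\|E\|_F^2=\phi_1$, their matrix $\Gamma$ is within $C\kappa s(\sqrt{\phi_1}+\kappa s)$ of $EE^{\mathsf T}$ in nuclear norm.

The trace and the Schatten 2- and 3-norms of $EE^{\mathsf T}$ are $\phi_1,\phi_2^{1/2},\phi_3^{1/3}$. By (7), the same functions of $\hat\Gamma$ estimate them with error at most $C\kappa s(\sqrt{\phi_1}+\kappa s)$.

Since $\kappa s=a\varepsilon\sqrt Q$, all errors are as claimed for small $a$. We used (7) three times, so the success probability exceeds $0.9$. ∎

## V. EVALUATION

We evaluate Theorem 1 analytically, by comparing it with all other protocols.

### A. Methodology and metrics

Competing protocols may use shared coins and any finite number of rounds per time step. Messages may have unlimited length, everyone hears them, and the coordinator broadcasts for free. Only messages from monitors are counted. Silence conveys information in this model, and the next lemma accounts for it.

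**Lemma 2.** *Fix the coins and the data before time $t$. Suppose the monitors whose values at time $t$ are not fixed form $K$ blocks, and the values in block $b$ are determined by a bit $x_b$. Then the decision at time $t$ is computed by a decision tree on $x$. For uniform $x$, its expected number of queries is at most twice the expected number of messages at time $t$.*

*Proof.* Simulate the protocol. Before each round, query every unqueried block that contains a monitor which would speak for at least one value of the block's bit. The answers determine the round. Given the earlier answers, a newly queried bit is uniform, so its block speaks in that round with probability at least $1/2$. No block is queried twice. ∎

### B. Detection accuracy vs. communication cost

We first construct one hard time step. Let
$$\Psi=\frac1{\varepsilon^2}+\frac1\varepsilon\sqrt{\frac k{\log2k}}.$$

**Lemma 3.** *Let $\varepsilon\le1/16$. There exist $K\le Ck/\varepsilon^2$, a projection $\Pi_0$ on $\mathbb R^K$ of rank at most $k$, a distribution $\nu$ on $K$ bits, and a vector $u(x)=(u_b(x_b))_{b\le K}$ with $|u_b|\le\sqrt{2Q/K}$, such that:*

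1. *One of the events $\|(I-\Pi_0)u\|^2\le Q$ and $\|(I-\Pi_0)u\|^2\ge(1+\varepsilon)Q$ has probability at least $0.95$ for uniform $x$. The other has probability at least $0.95$ under $\nu$.*
2. *For some $q\ge c\Psi$, every decision tree with at most $q$ queries has transcripts within total variation distance $0.1$ under the two distributions.*

*Proof.* We give one construction for each term of $\Psi$, and use the one with the larger $q$.

*First term.* Take $\Pi_0=0$, $K=\lceil20/\varepsilon^2\rceil$, $x_b\in\{0,1\}$ and $u_b=x_b\sqrt{2Q/((1+\varepsilon)K)}$. Under $\nu$, the bits are independent with mean $\frac12+2\varepsilon$.

By Chebyshev's inequality, the fraction of ones is within $\varepsilon/2$ of its mean with probability at least $0.95$. Property 1 follows, because $1+3\varepsilon\ge(1+\varepsilon)^2$. Each query contributes at most $16\varepsilon^2$ to the relative entropy of the transcripts. Pinsker's inequality then allows $q=c/\varepsilon^2$.

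*Second term.* We may assume $k\ge C_0/\varepsilon^2$ for a large constant $C_0$, since otherwise $\Psi=O(\varepsilon^{-2})$. Let $d$ be the largest power of 4 not exceeding $k$. The space $\mathbb R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$ [17].

Take $B=\lceil20/\varepsilon\rceil\le d/2$ of these bases, and let their $K=Bd$ vectors be the rows of $F$. Then $F^{\mathsf T}F=BI$, and $\Pi_0=FF^{\mathsf T}/B$ is a projection of rank $d$. Use bits $x_b=\pm1$ and set
$$u=x\sqrt{\frac{(1+\varepsilon)Q}{(1-\varepsilon)K}}.$$

For uniform $x$, $\mathbb E\|\Pi_0x\|^2=d\le\varepsilon K/20$. So with probability at least $0.95$ we have $\|\Pi_0x\|^2\le\varepsilon K$, and the SPE is at least $(1+\varepsilon)Q$.

To define $\nu$, let $\theta=16\varepsilon$, take independent standard Gaussian vectors $z\in\mathbb R^d$ and $\xi\in\mathbb R^K$, and set
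$$g=\sqrt\theta\,Fz+\sqrt{1-\theta}\,\xi,\qquad x=\operatorname{sign}(g).$$
Each term $x_b(Fz)_b$ has mean $\sqrt{2\theta/\pi}$ and variance at most 1. Terms from the same basis are independent, so $x^{\mathsf T}Fz$ has standard deviation at most $B\sqrt d$.

By Chebyshev's inequality, $x^{\mathsf T}Fz\ge K\sqrt\theta/2$ and $\|z\|^2\le2d$, except with probability at most $12/(d\theta)+2/d\le0.05$. On that event
$$\|\Pi_0x\|^2\ge\frac{(x^{\mathsf T}Fz)^2}{\|Fz\|^2}\ge\frac{K\theta}8=2\varepsilon K.$$
The SPE is then at most $Q(1+\varepsilon)(1-2\varepsilon)/(1-\varepsilon)\le Q$. This proves property 1.

For property 2, let the tree see $g_b$ itself. The uniform case corresponds to a standard Gaussian $g$. Under $\nu$, the covariance $\Sigma$ of $g$ has unit diagonal, and its other entries are bounded in size by $\rho=\theta/\sqrt d$.

Suppose $q\le1/(2\rho)$. For any set $I$ of at most $q$ indices, the eigenvalues of $\Sigma_{II}$ are at least $1/2$. Observing $g_I$ therefore reduces the variance of any other coordinate $g_b$ by
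$$\Sigma_{bI}\Sigma_{II}^{-1}\Sigma_{Ib}\le\omega:=2q\rho^2\le1/2.$$

Let $M_b$ be the conditional mean of $g_b$ under $\nu$ as the tree runs, stopped just before $b$ is queried. Its increments are conditionally centered Gaussians, whose variances sum to at most $\omega$ on every path. Thus at any fixed step $\mathbb Ee^{\lambda M_b}\le e^{\lambda^2\omega/2}$ for all real $\lambda$. Averaging over a Gaussian $\lambda$ gives $\mathbb Ee^{M_b^2/(4\omega)}\le\sqrt2$. By Jensen's inequality,
$$\mathbb E\max_bM_b^2\le4\omega\log2K.$$

The next answer has conditional law $\mathcal N(M_b,1-\omega')$ with $0\le\omega'\le\omega$. Its relative entropy from $\mathcal N(0,1)$ is at most $M_b^2/2+\omega$. By the chain rule, the transcripts have relative entropy at most $Cq^2\rho^2\log2K$. Pinsker's inequality allows $q=c/(\rho\sqrt{\log2K})$. This has the order of the second term of $\Psi$, since $d\ge k/4$ and $K\le k^2$. ∎

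### C. System scalability

An anomaly may be concentrated on a few links or spread over many. The next proof makes a protocol pay separately for each scale.

**Theorem 3.** *Let $\varepsilon\le1/16$, $n\ge Ck^2/\varepsilon^4$ and $V_0\ge6Q$. There are a horizon $T$ and a publicly known schedule $\Pi(t)$, of rank at most $k$ and changing at most $\log_4n$ times, with the following property. Every $(\varepsilon,1/10)$-trigger sends at least*
$$c\,\frac{V_0}Q\Big(\frac1{\varepsilon^2}+\frac1\varepsilon\sqrt{\frac k{\log2k}}\Big)\log n$$
*messages in expectation on some stream of activity at most $V_0$. For a suitable constant $\Pi$, the bound holds with $\log n$ multiplying only the first term.*

*Proof.* Take the objects of Lemma 3. Let $P=\lfloor\log_4(n/K)\rfloor$. Our assumption gives $n\ge16K^2$, so $P\ge c\log n$. The stream starts at zero and has phases $p=0,\dots,P-1$, each of $T_0=\lfloor V_0/(6Q)\rfloor$ steps.

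Phase $p$ has its own $4^pK$ monitors, divided into $K$ blocks of size $4^p$. At each step of the phase, draw a fresh uniform $x$ and give every monitor of block $b$ the value $2^{-p}u_b(x_b)$. All other monitors read zero. This embeds $\mathbb R^K$ isometrically in $\mathbb R^n$, and we let $\Pi(t)$ be the image of $\Pi_0$.

The values in phase $p$ are bounded in size by $h_p=2^{-p}\sqrt{2Q/K}$, and the phase has $2Q/h_p^2$ monitors. A filter at one of them is silent if $\delta\ge h_p$, and otherwise reports at most $T_0+1$ times. Hence, for every choice of bits,
$$\delta^2N(\delta)\le2Q(T_0+1)\sum_{p:\,h_p>\delta}\frac{\delta^2}{h_p^2}\le\frac83Q(T_0+1)\le V_0.$$

Fix a step. Call a decision *typical* if it is the one that property 1 requires for most uniform $x$. The protocol makes the typical decision with probability at least $0.85$. If this step's bits are drawn from $\nu$ instead, it does so with probability at most $0.15$.

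Consider the event that the tree of Lemma 2 makes the typical decision within $q$ queries. By property 2, averaged over the coins and the past, this event has probability at most $0.25$ for uniform $x$. So the tree makes more than $q$ queries with probability at least $0.6$. By Lemma 2, the step costs at least $0.3q$ messages in expectation.

Summing over the $PT_0$ steps and fixing a worst stream proves the first claim. For constant $\Pi$, take the better of two instances: all $P$ phases of the first construction in Lemma 3, where $\Pi=0$, or a single phase of the second. ∎

**Theorem 4.** *Let $V_0\ge9\varepsilon^2Q$, and suppose the coordinator is given $\Pi(t)$. The optimal worst-case cost of a deterministic $(\varepsilon,\mu)$-trigger, over all horizons, subspaces and streams of activity at most $V_0$, is $\Theta(nV_0/(\varepsilon^2Q))$. A single common slack attains it.*

*Proof.* With $\delta=\frac\varepsilon6\sqrt{Q/n}$, the number $\|(I-\Pi)R^\delta\|$ is within $\varepsilon\sqrt Q/6$ of $\sqrt S$. This separates the two cases, since $\sqrt{1+\varepsilon}-1>\varepsilon/3$. The cost is at most $36nV_0/(\varepsilon^2Q)$.

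For the lower bound, take $\Pi=0$. Each monitor has the two possible values $\sqrt{(1-\varepsilon)Q/n}$ and $\sqrt{(1+2\varepsilon)Q/n}$, and starts at the lower one. These values differ by at most $3\varepsilon\sqrt{Q/n}$. So every such stream of $\lfloor V_0/(9\varepsilon^2Q)\rfloor$ steps has activity at most $V_0$.

If a fraction $f$ of the monitors is high, then $S=Q(1-\varepsilon+3\varepsilon f)$. A deterministic trigger never errs, so it must distinguish $f\le1/3$ from $f\ge2/3$. Its decision tree must therefore query at least $n/3$ bits on every path. By Lemma 2, uniformly random bits cost at least $n/6$ messages per step in expectation. Summing over the steps and fixing a worst stream completes the proof. ∎

For fixed $k$, $\mu$ and $\varepsilon\le1/16$, and large $n$ and $V/Q$, the worst-case cost per unit of $V/Q$ is thus $\Theta(n)$ for deterministic protocols and $\Theta(\log n)$ for randomized ones. The experiments in [1] found little benefit in heterogeneous slacks. Theorem 4 is a worst-case counterpart of that finding, while Theorem 1 shows that the benefit is large when the heterogeneity is random.

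## VI. CONCLUSION

For a known subspace, and in the range of Theorem 3, we determined the message complexity of the subspace alarm up to a factor $O(\log^{3/2}(2k/\varepsilon))$. The number of monitors enters through a logarithm, and the number of principal components through a square root. The existing filters reach this bound once their slacks are drawn at random.

We have not optimized constants or run experiments, and the guarantees do not cover an attacker who learns the levels. For sliding windows, Theorem 2 controls the SPE and the three inputs to the threshold of [3], but we have not analyzed the sensitivity of that threshold formula. Whether the factor $\kappa^2\log^2n$ in that theorem can be reduced remains open.

## REFERENCES

[1] L. Huang, X. Nguyen, M. Garofalakis, J. Hellerstein, M. Jordan, A. Joseph, N. Taft, "Communication-efficient online detection of network-wide anomalies," INFOCOM, 2007. See also "In-network PCA and anomaly detection," NIPS, 2006.

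[2] A. Lakhina, M. Crovella, C. Diot, "Diagnosing network-wide traffic anomalies," SIGCOMM, 2004.

[3] J. E. Jackson, G. S. Mudholkar, "Control procedures for residuals associated with principal component analysis," *Technometrics*, 1979.

[4] D. Woodruff, Q. Zhang, "Tight bounds for distributed functional monitoring," STOC, 2012.

[5] Z. Huang, Z. Xiong, X. Zhu, Z. Wei, "Simple and optimal algorithms for heavy hitters and frequency moments in distributed models," STOC, 2025.

[6] Z. Liu, B. Radunović, M. Vojnović, "Continuous distributed counting for non-monotonic streams," PODS, 2012.

[7] D. Felber, R. Ostrovsky, "Variability in data streams," arXiv:1502.07027.

[8] N. Giatrakos, A. Deligiannakis, M. Garofalakis, "Scalable approximate query tracking over highly distributed data streams," SIGMOD, 2016.

[9] V. Sharan, P. Gopalan, U. Wieder, "Efficient anomaly detection via matrix sketching," NeurIPS, 2018.

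[10] A. Andoni, R. Krauthgamer, K. Onak, "Streaming algorithms via precision sampling," FOCS, 2011.

[11] C.-H. Rhee, P. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 2015.

[12] D. Woodruff, S. Xie, S. Zhou, "Tight bounds for distributed norm estimation," arXiv:2612.02270.

[13] W. Kong, G. Valiant, "Estimating learnability in the sublinear data regime," NeurIPS, 2018.

[14] S. Aaronson, A. Ambainis, "Forrelation: a problem that optimally separates quantum from classical computing," STOC, 2015.

[15] S. Bravyi, D. Gosset, D. Grier, L. Schaeffer, "Classical algorithms for Forrelation," arXiv:2102.06963.

[16] C. Davis, W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, 1970.

[17] A. R. Calderbank, P. J. Cameron, W. M. Kantor, J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proc. London Math. Soc.*, 1997.
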